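# The Price of the Goemans–Williamson Factor in MAX GEN2SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies *MAX GEN2SAT* with a separate approximation factor for each type of clause. Hyperplane rounding gives the factor α = 0.87856… to exclusive-ors, equivalences, literals and disjunctions, and at the same time gives β = 0.79607… to conjunctions. Later algorithms raise the factor for conjunctions to 0.874 and the factor for disjunctions to 0.940. We ask how much of this progress is available to an algorithm that keeps the factor α on exclusive-ors.

Assuming the Unique Games Conjecture and NP ⊄ BPP, none of it is. Every one of the original factors, including β, is then an exact hardness threshold. More generally, for any finite set of non-negative functions of Boolean variables that includes exclusive-or, every attainable list of factors with α on exclusive-or is attained by hyperplane rounding. Under the same assumptions, the best approximation factor for forest harvesting with edge benefits of relative asymmetry at most λ is α − Θ(λ). The results follow from a rigidity theorem for rounding schemes.

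## 1 Introduction

An instance of *MAX GEN2SAT* is a list of weighted *genclauses*, each a Boolean function of two variables. The goal is a truth assignment of largest satisfied weight. Hochbaum and Pathria [HP00] sorted the non-constant genclauses into the types of Table 1 and applied the hyperplane rounding of Goemans and Williamson [GW95]. The analysis goes term by term. Genclauses of Type 1 keep a fraction α of their value in the relaxation, and those of Type 2 keep a fraction β, where

$$\alpha=\min_{0<\phi\le\pi}\frac2\pi\,\frac{\phi}{1-\cos\phi}=0.87856\ldots,\qquad \beta=\min_{0\le\phi<\arccos(-1/3)}\frac2\pi\,\frac{2\pi-3\phi}{1+3\cos\phi}=0.79607\ldots$$

The constant β was soon superseded [FG95, LLZ02]. Conjunctions of two literals, and hence all genclauses together, can be approximated within 0.87414 [BHPZ23]. Under the Unique Games Conjecture (UGC) [Kho02], this cannot be raised above 0.87435 [Aus10]. Under the same conjecture, the threshold is α for *MAX CUT* [KKMO07, MOO10], is 0.9401… for *MAX 2SAT* [BHZ24], and lies between 0.87446 and 0.87461 for *MAX DICUT* [BHPZ23].

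These results attach one factor to the whole objective. They leave open whether an algorithm for mixed instances can give α to exclusive-ors and, say, 0.87 to conjunctions. The forest harvesting problem of [HP00] raises the same question. Its edge benefits are exclusive-ors, and its cell benefits, which on their own are trivial to optimize, are literals. Must the cell benefits also lose 12 percent?

Our hardness results use the following assumption.

**(U)** The UGC holds, and NP ⊄ BPP.

A proof of the UGC has been announced in [OAI26], but we keep it as a hypothesis. The last column of Table 1 answers the question.

Table 1
Best factors under (U). The last column is established in this paper.

| Type | Genclauses | This row alone | Keeping α on $x\oplus y$ |
|---|---|---|---|
| 1-A | $x,\ \bar x$ | 1 | α |
| 1-A | $x\equiv y$ | 1 | α |
| 1-B | disjunctions of two literals | 0.9401… | α |
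| 2 | conjunctions of two literals | 0.87414 to 0.87435 | β |

Thus, raising the factor for exclusive-ors from 0.874 to α lowers the factor for conjunctions from 0.874 to 0.796.

In Section 2 we derive the table from a more general statement about clauses of any fixed arity. We then treat asymmetric forest harvesting, which interpolates between *MAX CUT* and *MAX DICUT*. The two endpoints were separated in [BHPZ23]. We show under (U) that every positive asymmetry lowers the threshold, by an amount of the same order as the asymmetry.

In Section 3 we prove the rigidity theorem behind these results. It says that in high dimension, a rounding scheme with factor α on exclusive-ors is hyperplane rounding, up to the choice of which side is *true*.

The closest earlier result is due to Mossel and Neeman [MN15]. They showed that a nearly optimal rounding scheme for *MAX CUT* nearly agrees with some random halfspace at a uniformly random unit vector. Such a vector is almost orthogonal to the vector $v_0$ that represents *true*, whereas literals and conjunctions are hardest far from that equator. We need agreement at all latitudes, and we need the distribution of the hyperplane relative to $v_0$. We must also obtain both using only pairs that satisfy the triangle inequalities with $v_0$.

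Our use of graphs on spheres follows Feige and Schechtman [FS02]. Pairs at the worst angle and at varying latitudes were used in the computer-assisted gap construction for *MAX BISECTION* in [BHPZ25].

## 2 Optimal Approximation Factors for *MAX GEN2SAT*

Let $+1$ stand for *true*. A *payoff* is a function $P:\{\pm1\}^k\to\mathbb Q_{\ge0}$ that is not identically zero. We identify it with its multilinear extension, so exclusive-or is $\oplus(x,y)=(1-xy)/2$.

Fix a finite set Γ of payoffs. An instance is a list of clauses $C$ with weights $w_C\ge0$, each applying a payoff $P_C\in\Gamma$ to distinct variables. Let $W_P(x)$ be the weighted payoff that the assignment $x$ earns from clauses of type $P$. Put $W=\sum_PW_P$ and $\mathrm{OPT}=\max_xW(x)$.

A vector $r=(r_P)_{P\in\Gamma}$ of non-negative factors is *attainable* if, for every $\epsilon>0$, some randomized polynomial time algorithm returns an assignment $x$ with

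$$\mathbb E\,W(x)\ \ge\ (1-\epsilon)\sum_{P\in\Gamma}r_PW_P(x^*)\qquad\text{for every assignment }x^*.$$

When all the factors are equal, this is the usual notion of approximation.

### 2.1 Results of Goemans and Williamson and of Raghavendra

Fix a unit vector $v_0$. The *bias* of a unit vector $u$ is $b(u)=u\cdot v_0$. The *moments* of a tuple $\mathbf u=(u_1,\ldots,u_k)$ of unit vectors are the numbers $b(u_i)$ and $u_i\cdot u_j$ for $i<j$. The tuple is *feasible* if these equal $\mathbb E_\mu x_i$ and $\mathbb E_\mu x_ix_j$ for some distribution μ on $\{\pm1\}^k$. Let $\mathrm{val}_P(\mathbf u)$ be the maximum of $\mathbb E_\mu P$ over such μ.

The feasible moment vectors form a full-dimensional polytope, on which $\mathrm{val}_P$ is continuous. A tuple is *strictly feasible* if its moments lie in the interior.

The relaxation assigns a unit vector to each variable so that the tuple $\mathbf u_C$ of every clause is feasible. It maximizes

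$$\sum_Cw_C\,r_{P_C}\,\mathrm{val}_{P_C}(\mathbf u_C).\tag{1}$$

This is a semidefinite program. The *hyperplane algorithm* solves it, draws a standard Gaussian vector $g$, sets $x_i=\operatorname{sgn}(g\cdot u_i)$, and returns the better of $x$ and $-x$.

An *oriented Gaussian* is a vector $g=cv_0+Z$, where $Z$ is a standard Gaussian vector orthogonal to $v_0$, and $c$ is an independent real random variable with $|c|$ distributed as $|N(0,1)|$. Multiplying $g$ by an independent uniform sign gives a standard Gaussian vector. Hence the hyperplane algorithm attains $r$ whenever some oriented Gaussian satisfies

$$\mathbb E\,P\big(\operatorname{sgn}(g\cdot u_1),\ldots,\operatorname{sgn}(g\cdot u_k)\big)\ \ge\ r_P\,\mathrm{val}_P(\mathbf u)\quad\text{for all }P\in\Gamma\text{ and feasible }\mathbf u.\tag{2}$$

The error in solving (1) is absorbed by ε, because the optimum is at least a constant times $\sum_Cw_Cr_{P_C}$. The analysis in [GW95, HP00] shows that (2) holds with $c\ge0$, with factor α for Type 1 and factor β for Type 2.

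A *gap instance* for $r$ is an instance on which the optimum of (1) exceeds OPT.

**Theorem 1** (Raghavendra [Rag08]) *Assume (U). If $r$ has a gap instance, then $r$ is not attainable.*

We explain how this form follows from [Rag08]. Take an instance $I$ of total weight 1 and a solution of the relaxation with distributions $\mu_C$. Mixing in a little of the uniform solution, we may assume that every $\mu_C$ has full support. For each $\eta>0$, Raghavendra gives a polynomial time reduction from unique games to instances $J$ over Γ of total weight 1. If the game has sufficiently small value, then $\mathrm{OPT}(J)\le\mathrm{OPT}(I)+\eta$.

His completeness statement concerns the total payoff, but it holds for each type separately. A clause of $J$ is generated by drawing a clause $C$ of $I$ and, independently, constraints of the game. It applies $P_C$ to long codes queried at strings whose coordinates are slightly noisy independent samples from $\mu_C$. Suppose the codes encode a labeling that satisfies nearly all constraints. Then, for each $C$, the answers have a distribution close to $\mu_C$. So, for suitable parameters, this assignment $x^*$ has

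$$W_P(x^*)\ge\sum_{C:P_C=P}w_C\,\mathbb E_{\mu_C}P-\eta\qquad\text{for all }P.$$

If $I$ is a gap instance and ε and η are small, an algorithm attaining $r$ distinguishes the two cases.

### 2.2 Rounding Schemes

Let $\theta=2.33112\ldots$ be the angle that defines α, and let $\rho=-\cos\theta=0.68915\ldots$. Then

$$\alpha\,\frac{1+\rho}2=\frac\theta\pi,\qquad\tan\frac\theta2=\theta.$$

The second identity shows that $\theta/\pi$ is irrational. Otherwise $\tan(\theta/2)$, and with it π, would be algebraic.

A pair of unit vectors is *critical* if $u\cdot v=-\rho$. It is strictly feasible exactly when

$$|b(u)+b(v)|<1-\rho\quad\text{and}\quad|b(u)-b(v)|<1+\rho.\tag{3}$$

Call a subspace *shallow* if the projection of $v_0$ onto it has length less than $1/3$. Every critical pair in a shallow subspace satisfies (3), since $|u+v|/3<0.27$ and $|u-v|/3<1$.

Let $S^n\subset\mathbb R^{n+1}$ be the unit sphere, with $v_0\in S^n$ and $n$ large. Let $K_n$ be the set of measurable functions $F:S^n\to[-1,1]$, modulo null sets. It is compact and metrizable in the weak topology of $L^2$. A *scheme* is a random element of $K_n$ whose law is invariant under the orthogonal maps fixing $v_0$.

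A *test* is a probability measure Λ on strictly feasible tuples of one of two kinds:

- it is absolutely continuous with respect to the product measure on $(S^n)^k$; or
- it is absolutely continuous with respect to the uniform measure on critical pairs.

We call a test of the second kind *critical*. Write

$$\Lambda[P,F]=\int P(F(u_1),\ldots,F(u_k))\,d\Lambda.$$

We often sample a tuple by drawing its moments and then drawing a uniform tuple with those moments. If the moments are strictly feasible, this gives a test whenever they have a joint density. For critical pairs it suffices that the two biases have a joint density.

The map $F\mapsto\Lambda[P,F]$ is continuous on $K_n$ for every multilinear $P$. To see this, approximate the density of Λ in $L^1$ by sums of products of continuous functions of single points. For the product measure, each resulting term is a product of continuous linear functionals of $F$. For critical pairs, the quadratic terms have the form $\langle\varphi F,A(\chi F)\rangle$, where $A$ averages over critical neighbors. These terms are weakly continuous because $A$ is compact: its eigenvalues tend to zero by (6) below.

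**Lemma 2** *Suppose $r$ has no gap instance. Then for every large $n$ there is a scheme $F$ on $S^n$ such that $\mathbb E\,\Lambda[P,F]\ge r_P\int\mathrm{val}_P\,d\Lambda$ for every $P\in\Gamma$ and every test Λ of the same arity.*

**PROOF.** Partition $S^n$ into finitely many cells of diameter at most $1/j$, and pick a representative of each cell. Consider all clauses on feasible tuples of distinct representatives. No weighting of these clauses is a gap instance. By the minimax theorem, some random assignment to the representatives gives each clause an expected payoff of at least $r_P\,\mathrm{val}_P$. Extend it to a function $F^{(j)}$ that is constant on cells.

For a strictly feasible tuple, the representatives are distinct and feasible once $j$ is large, and their value converges to the value of the tuple. Fatou's lemma gives

$$\liminf_j\mathbb E\,\Lambda[P,F^{(j)}]\ge r_P\int\mathrm{val}_P\,d\Lambda.$$

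Take a subsequential limit of the laws of $F^{(j)}$, and apply a uniformly random orthogonal map fixing $v_0$. Such maps take tests to tests, so the inequalities are preserved. ∎

A scheme is *tight* if $\mathbb E\,\Lambda[\oplus,F]\ge\theta/\pi$ for every critical test. Equivalently, for a jointly measurable version of $F$,

$$\mathbb E\,F(u)F(v)\le1-2\theta/\pi\quad\text{for almost every strictly feasible critical pair.}\tag{4}$$

The following theorem is proved in Section 3. It uses no complexity assumption.

**Theorem 3** (Rigidity) *For every large $n$, let $F_n$ be a tight scheme on $S^n$. There are a subsequence of values of $n$ and an oriented Gaussian $g$ with the following property. Fix any distribution on the moments of $k$-tuples under which each single bias has a density, and sample $\mathbf u$ accordingly. Then for every multilinear $P$, along the subsequence,*

$$\mathbb E\,P(F_n(u_1),\ldots,F_n(u_k))\ \longrightarrow\ \mathbb E\,P\big(\operatorname{sgn}(g\cdot u_1),\ldots,\operatorname{sgn}(g\cdot u_k)\big).$$

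The right side depends only on the law of $c$ and the distribution of the moments, and not on $n$.

### 2.3 Optimality Result for *MAX GEN2SAT*

**Theorem 4** *Assume (U). Let Γ be a finite set of payoffs containing ⊕, and let $r_\oplus=\alpha$. Then $r$ is attainable if and only if (2) holds for some oriented Gaussian. In particular, if $r$ is attainable, then the hyperplane algorithm attains it.*

**PROOF.** Sufficiency was shown in Section 2.1. Suppose that $r$ is attainable. Theorem 1 and Lemma 2 give schemes $F_n$, which are tight because $\alpha(1+\rho)/2=\theta/\pi$. Let $g$ be given by Theorem 3.

Apply Lemma 2 and Theorem 3 to moments drawn uniformly from a small ball in the interior of the feasible polytope. This shows that (2) holds on average over every such ball.

Both sides of (2) are continuous in the moments on the closed polytope. For the left side, the vectors can be chosen to depend continuously on their Gram matrix, and each $g\cdot u_i$ is almost surely nonzero. Hence (2) holds everywhere. ∎

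To evaluate (2), put $\kappa(s)=s/\sqrt{1-s^2}$ and let Φ be the normal distribution function. For a vector $u$ of bias $b\in(-1,1)$,

$$\mathbb E\operatorname{sgn}(g\cdot u)=\mathbb E\,[2\Phi(c\,\kappa(b))-1],\qquad\mathbb E\,[2\Phi(|c|\,\kappa(b))-1]=\frac2\pi\arcsin b.\tag{5}$$

**Theorem 5** *Assume (U). Let Γ be any set of non-constant genclauses containing ⊕, and let $r_\oplus=\alpha$. Then $r$ is attainable if and only if $r_P\le\alpha$ for every $P\in\Gamma$ of Type 1 and $r_P\le\beta$ for every $P\in\Gamma$ of Type 2.*

**PROOF.** Sufficiency is the analysis of [GW95, HP00]. For necessity we use (2). Negating a variable corresponds to negating its vector, so it is enough to consider $x\equiv y$, $x$, $x\vee y$ and $x\wedge y$.

These payoffs have non-negative linear coefficients. Their quadratic terms have the same expectation for every oriented Gaussian. By (5), at a tuple with non-negative biases the left side of (2) is therefore largest when $c\ge0$. In that case a variable is true exactly when a uniformly random hyperplane leaves its vector on the side of $v_0$.

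For $x\equiv y$, take two vectors of bias 0 with inner product ρ. For $x$ and $x\vee y$, take $u_1=u_2$ of bias ρ. In each case the value is $(1+\rho)/2$ and the probability of satisfaction is at most $\theta/\pi$. Hence $r_P\le\alpha$.

For $x\wedge y$, let φ be the angle that defines β. We have $\phi<\pi/2$, because $\sin t\ge2t/\pi$ on $[0,\pi/2]$ makes the minimized expression at least 1 when $\phi\ge\pi/2$. Take $v_0,u_1,u_2$ at pairwise angles φ. This tuple is feasible: give probability $(1+3\cos\phi)/4$ to $(1,1)$ and $(1-\cos\phi)/4$ to each other assignment.

A random hyperplane leaves the three vectors on one side with probability $1-3\phi/(2\pi)$. Hence

$$r_P\le\frac{1-3\phi/(2\pi)}{(1+3\cos\phi)/4}=\beta.\qquad∎$$

### 2.4 Application to Forest Harvesting

We put a bound $\lambda\in[0,1]$ on the asymmetry in the harvesting problem of [HP00].

**Problem Name:** *Forest Harvesting with Asymmetry λ*

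**Instance:** *A graph of cells, benefits $H_i,U_i\ge0$ for each cell $i$, and benefits $B_{ij},B_{ji}\ge0$ for each edge, with $|B_{ij}-B_{ji}|\le\lambda(B_{ij}+B_{ji})$.*

**Optimization Problem:** *Choose a set $X$ of cells to harvest so as to maximize*

$$\sum_{i\in X}H_i+\sum_{i\notin X}U_i+\sum_{i\in X,\ j\notin X}B_{ij}.$$

For $\lambda=0$ the payoffs are $x$, $\bar x$ and ⊕. By Theorem 5, under (U), keeping the factor α on the edge benefits limits each kind of cell benefit to the factor α.

We now turn to approximation in the usual sense. Let $\alpha(\lambda)$ be the supremum of the factors achievable in randomized polynomial time for asymmetry λ.

**Theorem 6** *Assume (U). There is a constant $\gamma>0$ such that, for every rational $\lambda\in(0,1]$,*

$$\alpha-\lambda/6\ \le\ \alpha(\lambda)\ \le\ \alpha-\gamma\lambda.$$

*The upper bound holds even when all cell benefits are zero.*

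**PROOF.** An edge with $B_{ij}\ge B_{ji}$ is an exclusive-or of weight $B_{ji}$ plus a conjunction of weight $B_{ij}-B_{ji}\le2\lambda B_{ij}$. So at most a fraction $2\lambda$ of the optimum comes from Type 2. The hyperplane algorithm gives $\alpha(\lambda)\ge\alpha-2\lambda(\alpha-\beta)\ge\alpha-\lambda/6$.

For the upper bound, let

$$P_\lambda(x,y)=\frac{1-xy}2+\lambda\,\frac{x-y}2.$$

Instances over $\{\oplus,P_\lambda\}$ have asymmetry at most λ and no cell benefits. Suppose that no γ works. Then for each $j\ge2$ there is a $\lambda_j\in(0,1]$ for which the common factor $\alpha-\lambda_j/j$ is attainable over $\{\oplus,P_{\lambda_j}\}$. Theorem 1 and Lemma 2 give schemes $F_{n,j}$.

Fix a dimension $d$ for which Lemma 8 below holds. Define a critical test Λ on $S^n$ as follows. Choose a uniform $d$-dimensional subspace among those onto which $v_0$ projects with length $1/4$. Choose a uniform critical pair in it, and order the pair so that $b(u)\ge b(v)$. The two biases have a joint density that does not depend on $n$. Put

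$$D(F)=\int\frac{F(u)-F(v)}2\,d\Lambda,\qquad\Delta=\int\frac{b(u)-b(v)}2\,d\Lambda>0.$$

Lemma 8, applied in each subspace, gives $\Lambda[\oplus,F]\le\theta/\pi$ for every $F$. The guarantee for $P_{\lambda_j}$ therefore implies

$$\frac\theta\pi+\lambda_j\,\mathbb E\,D(F_{n,j})\ \ge\ \Big(\alpha-\frac{\lambda_j}j\Big)\Big(\frac{1+\rho}2+\lambda_j\Delta\Big).$$

Cancelling $\theta/\pi$ and dividing by $\lambda_j$ gives $\mathbb E\,D(F_{n,j})\ge\alpha\Delta-2/j$.

For each $n$, let $F_n$ be a subsequential limit in law as $j\to\infty$. It is a tight scheme with $\mathbb E\,D(F_n)\ge\alpha\Delta$. By Theorem 3 and (5),

$$\alpha\Delta\le\mathbb E\big[\Phi(c\,\kappa(b(u)))-\Phi(c\,\kappa(b(v)))\big]\le\frac1\pi\,\mathbb E\big[\arcsin b(u)-\arcsin b(v)\big]\le\frac2\pi\sqrt{\frac{16}{15}}\;\Delta.$$

The second step replaces $c$ by $|c|$, and the third uses $|b|\le1/4$. The right side is less than $0.66\Delta$, a contradiction. ∎

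## 3 Rigidity of Hyperplane Rounding

We first identify the best cuts of the critical pairs on a sphere of large fixed dimension. This forces a tight scheme to be a halfspace on a band around the equator. We then find the distribution of that halfspace, and finally widen the band to the whole sphere.

### 3.1 Cuts of a Sphere at the Critical Angle

Feige and Schechtman [FS02] used rearrangement for pairs at angle *at least* θ. We need the angle to be exactly θ. Hemispheres are then not optimal on the sphere in $\mathbb R^3$ [AZ05], so the dimension has to enter the argument.

We work on $S^{d-1}$ with its uniform probability measure. Let $f_k$ be the component of $f$ in the spherical harmonics of degree $k$. Let $A_sf(u)$ be the average of $f$ over the points $v$ with $u\cdot v=s$. We use three standard facts.

(1) Let ξ be one coordinate of a uniform point of $S^{d-2}$. By Laplace's formula [Mul66], the eigenvalue of $A_s$ in degree $k$ is

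$$\mathbb E\big(s+i\sqrt{1-s^2}\,\xi\big)^k.\tag{6}$$

In degrees 1 and 2 this is $s$ and $(ds^2-1)/(d-1)$.

(2) For $0\le y<1$, the Poisson operator $Q_y$ has kernel $(1-y^2)(1+y^2-2y\,u\cdot v)^{-d/2}$ and eigenvalue $y^k$ in degree $k$ [Mul66].

(3) Suppose the kernel of an operator $Q$ is a bounded, non-negative, nondecreasing function of $u\cdot v$. Then a cap maximizes $\langle1_X,Q1_X\rangle$ among sets $X$ of a given measure [BT76].

In this subsection $u_1$ denotes the first coordinate of $u$, and $h(u)=\operatorname{sgn}u_1$.

**Lemma 7** *If $|f|\le1$ and $w=(h-f)/2$, then $\sum_{k\ge1}y^k\|w_k\|^2\le\langle w,Q_yh\rangle$.*

**PROOF.** Let $V(f)=\langle f,Q_yf\rangle-(\mathbb Ef)^2$. Substituting $f=h-2w$ shows that the claim is equivalent to $V(f)\le V(h)$.

Replacing $f$ by $-f$ does not change $V$, so assume $\mathbb Ef\le0$. For a fixed mean, $V$ is convex and weakly continuous. It is therefore maximized at an extreme point, which is a $\pm1$-valued function. By fact (3), we may take $f=f^t=\operatorname{sgn}(u_1-t)$ with $t\ge0$.

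Let $p$ be the density of $u_1$, and let $u$ be a point with $u_1=t$. Then

$$\frac{d}{dt}V(f^t)=-4p(t)\big(Q_yf^t(u)-\mathbb Ef^t\big).$$

Along a geodesic from $u$, the first coordinate at distance $\phi\in(0,\pi)$ is $t\cos\phi+\tau\sin\phi$ for some τ. This exceeds $t$ exactly when $\tau>t\tan(\phi/2)$. So the average of $f^t$ at distance φ from $u$ is nonincreasing in φ.

The Poisson kernel is also nonincreasing in φ, and it has mean 1. Chebyshev's correlation inequality gives $Q_yf^t(u)\ge\mathbb Ef^t$. Hence $V(f^t)\le V(f^0)=V(h)$. ∎

**Lemma 8** *Let $d$ be sufficiently large, and let $(u,v)$ be a uniform critical pair on $S^{d-1}$. Every measurable $f:S^{d-1}\to[-1,1]$ satisfies $\mathbb E\,(1-f(u)f(v))/2\le\theta/\pi$. Equality holds only if $f(u)=\operatorname{sgn}(g\cdot u)$ almost everywhere for some $g\ne0$.*

**PROOF.** Let $G=-A_{-\rho}$, so that $\langle h,Gh\rangle=2\theta/\pi-1>0.484$. We assume $\langle f,Gf\rangle\ge\langle h,Gh\rangle$ and show that $f$ is a rotation of $h$.

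Put $R=\sqrt{\rho^2+(1-\rho^2)\xi^2}$, which tends to ρ in probability as $d\to\infty$. By (6), the eigenvalues $\ell_k$ of $G$ satisfy

$$\ell_0=-1,\qquad\ell_1=\rho,\qquad\ell_2\le0,\qquad\ell_k\le\mathbb E R^k\quad(k\ge3).$$

*The linear part.* For large $d$ we have $\mathbb ER^3\le0.328$. Thus $0.484\le0.328+0.362\|f_1\|^2$, and so $\|f_1\|\ge0.65$. Rotate $f$ so that $f_1$ is a positive multiple of $z=\sqrt d\,u_1$.

Let $w=(h-f)/2$, so that $wh=|w|\le1$. Then $w_1=mz$, where for large $d$

$$m=\mathbb E|wz|=\tfrac12\big(\mathbb E|z|-\|f_1\|\big)\le\tfrac12(0.8-0.65)=0.075.$$

Let $\Psi(t)=\Pr[|\xi|<t]$, which is concave on $[0,\infty)$ for $d\ge4$. For $s\ge0$ we have $h(u)A_sh(u)=\Psi(\kappa(s)\kappa(|u_1|))$. Put

$$\psi=h\,A_\rho h=h\,Gh,\qquad J=\langle w,Gh\rangle=\mathbb E\,|w|\psi.$$

Expanding the assumption on $f=h-2w$ gives

$$J\le\langle w,Gw\rangle.\tag{7}$$

As $d\to\infty$, the number $\Psi(2\kappa(\rho)/\sqrt d)$ tends to $2\Phi(2\kappa(\rho))-1>0.94$. By concavity, $\psi\ge0.45\min(|z|,2)$ for large $d$. Also $\max(|z|,z^2/2)\le|z|+z^4/54$ and $\mathbb Ez^4\le3$. The Cauchy–Schwarz inequality now gives

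$$m^2\le J\;\mathbb E\frac{|w|z^2}\psi\le J\,\frac{0.075+3/54}{0.45}\le0.3J.\tag{8}$$

*The higher degrees.* Let $M=\mathbb E\,[R^{3/2}Q_{\sqrt R}]$. Its eigenvalues $m_k=\mathbb ER^{(k+3)/2}$ are non-negative. They satisfy $m_1\ge\rho^2$, and $m_k\ge\ell_k$ for $k\ge2$. Lemma 7, averaged over $R$, yields

$$\langle w,Gw\rangle\le(\rho-\rho^2)m^2+\langle w,Mh\rangle.\tag{9}$$

To bound the last term, write $Q_y=\mathbb E A_T$, where $T$ is the inner product $u\cdot v$ under the Poisson kernel. The eigenvalues in degrees 1 and 2 show that $T$ has mean $y$ and variance $(1-y^2)/d$.

One coordinate on $S^{d-1}$ has density $C_d(1-s^2)^{(d-3)/2}$, where $C_d/C_{d-2}=(d-2)/(d-3)\le2$. Compare the density of $T$ with the corresponding density in dimension $d-2$, using $1+y^2-2ys\ge(1-y)^2$. This gives

$$\mathbb E\,\kappa(T)^2\le\mathbb E\,(1-T^2)^{-1}\le2(1-y)^{-2}.$$

Now let $y=\sqrt R$ be random. We have $1-y\ge(1-\rho^2)(1-\xi^2)/4$ and $\mathbb E(1-\xi^2)^{-2}=C_{d-1}/C_{d-5}\le4$. So $\kappa(T)$ is bounded in $L^2$ as $d\to\infty$, and $T\to\sqrt\rho$ in probability.

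Concavity of Ψ gives $hA_sh\le\max(1,\kappa(s)/\kappa(\rho))\,\psi$ for $s\ge0$. For $s<0$ this holds because the left side is at most zero. Therefore

$$hMh\le\Big(\rho^{3/2}\,\frac{\kappa(\sqrt\rho)}{\kappa(\rho)}+o(1)\Big)\psi=\big(\rho\sqrt{1+\rho}+o(1)\big)\psi\le0.9\,\psi,$$

since $\rho\sqrt{1+\rho}<0.896$. Hence $\langle w,Mh\rangle\le0.9J$.

Finally, $\rho-\rho^2<0.22$, so (7), (8) and (9) give $J\le0.966J$. Thus $J=0$, and $w=0$ almost everywhere. ∎

### 3.2 Vectors of Small Bias

**Lemma 9** *Let $F$ be a tight scheme on $S^n$, with $n$ large. Almost surely there is a unit vector $g$ such that $F(u)=\operatorname{sgn}(g\cdot u)$ for almost every $u$ with $|b(u)|<1/3$.*

**PROOF.** Let $p$ range over the cap $\{p\in S^n:b(p)>\sqrt{8/9}\}$. Each subspace $p^\perp$ is shallow. Drawing $p$ uniformly from the cap, and then a uniform critical pair in $p^\perp$, defines a critical test.

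By Lemma 8, every $F$ has value at most $\theta/\pi$ in each $p^\perp$. Tightness therefore forces equality, almost surely and for almost every $p$. Fix such an $F$. For almost every $p$ there is a unit vector $g_p\perp p$ with

$$F(u)=\operatorname{sgn}(g_p\cdot u)\in\{\pm1\}\quad\text{for almost every unit vector }u\in p^\perp.$$

It remains to show that these halfspaces fit together. Call distinct $p,p'$ *compatible* if both of their identities hold almost everywhere on the unit sphere of $p^\perp\cap p'^\perp$. Almost every pair is compatible, by Fubini's theorem.

For a compatible pair, the projections of $g_p$ and $g_{p'}$ onto $p^\perp\cap p'^\perp$ are nonzero and proportional. So the planes $L_p=\operatorname{span}(p,g_p)$ and $L_{p'}$ span a space of dimension three, and they meet in a line.

Choose compatible $p_1,p_2$, each compatible with almost every $p$. Let the unit vector $g$ span $L_{p_1}\cap L_{p_2}$, and put $\Pi=L_{p_1}+L_{p_2}$. Almost every $p$ lies outside Π, and then $L_p\cap\Pi$ has dimension at most one. It contains a line of $L_{p_1}$ and a line of $L_{p_2}$, so it is spanned by $g$.

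Thus $g\in L_p$, and $g$ is not parallel to $p$. It follows that $F(u)=\pm\operatorname{sgn}(g\cdot u)$ almost everywhere on $p^\perp$, with a sign depending on $p$. Compatibility makes this sign the same for almost all $p$, and we absorb it into $g$. Every $u$ with $|b(u)|<1/3$ is orthogonal to a nonempty relatively open set of points $p$ of the cap, so the lemma follows from Fubini's theorem. ∎

The vector $g$ is uniquely and measurably determined by $F$. Its law is therefore invariant under the orthogonal maps fixing $v_0$.

### 3.3 The Distribution of the Hyperplane

**Lemma 10** *Let $F_n$ be tight schemes. After positive scaling, the vectors of Lemma 9 have the form $g_n=c_nv_0+Z_n$, where $Z_n$ is independent of $c_n$ and uniform on the sphere of radius $\sqrt n$ in $v_0^\perp$. Along a subsequence, $c_n$ converges in law to a variable $c$ with $|c|$ distributed as $|N(0,1)|$.*

**PROOF.** For almost every shallow two-dimensional subspace $L$, the vector $g_n$ is almost surely not orthogonal to $L$. Let $\omega\in\mathbb R/\pi\mathbb Z$ be the direction of the line $L\cap g_n^\perp$. The critical pair in $L$ at polar angles φ and $\phi+\theta$ is separated exactly when ω lies in the arc $(\phi,\phi+\theta)$.

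By (4) and Lemma 9, for almost every $L$, almost every such arc has probability at least $\theta/\pi$. The average over all arcs is $\theta/\pi$, so equality holds for almost every arc. Thus the law of ω, convolved with the indicator of an arc of length θ, is constant.

The Fourier coefficients of that indicator are nonzero multiples of $\sin k\theta$ for $k\ne0$. None of them vanishes, because $\theta/\pi$ is irrational. Hence ω is uniform. In particular, $g_n$ is almost surely not parallel to $v_0$, and invariance gives the stated form of $g_n$.

Let $e_1,e_2$ be orthonormal vectors in $v_0^\perp$. By invariance we can choose one $\sigma\in(0,1/3)$ such that, for every large $n$, the angle ω is uniform in the plane spanned by $\sigma v_0+\sqrt{1-\sigma^2}\,e_1$ and $e_2$. Then

$$\frac{\sigma c_n+\sqrt{1-\sigma^2}\,Z_n\cdot e_1}{Z_n\cdot e_2}$$

has the standard Cauchy distribution.

Pass to a subsequence on which $c_n\to c$ in law in $[-\infty,\infty]$. The two coordinates of $Z_n$ converge to independent standard normal variables $N_1,N_2$, independent of $c$. With $Y=\sigma c+\sqrt{1-\sigma^2}N_1$, the ratio $Y/N_2$ is Cauchy. So $c$ is finite, and $\log|Y|-\log|N_2|$ has the law of $\log|N_1|-\log|N_2|$.

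The characteristic function of $\log|N_2|$ is $2^{it/2}\,\Gamma(\tfrac{1+it}2)/\sqrt\pi$, where Γ is here Euler's function, and it has no zeros. Dividing it out shows that $|Y|$ has the law of $|N_1|$. Consequently

$$e^{-t^2/2}=\mathbb E\cos(tY)=e^{-(1-\sigma^2)t^2/2}\,\mathbb E\cos(t\sigma c)\qquad\text{for all }t.$$

So $c$ multiplied by an independent uniform sign is standard normal. ∎

### 3.4 Vectors of Large Bias

A vector of bias $b$ has feasible critical neighbors of bias close to $-\rho b$, which is nearer to the equator. If those neighbors are rounded by a hyperplane, the only best response is to use the same hyperplane. Best responses are the tool of local improvement algorithms for *MAX CUT* [FKL02]. Here they carry rigidity from the equator to the poles.

**PROOF of Theorem 3.** Work along the subsequence of Lemma 10, and let $g=cv_0+Z$ be the resulting oriented Gaussian. Put $h_n(u)=\operatorname{sgn}(g_n\cdot u)$.

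For a tuple with fixed moments, $(g_n\cdot u_i)_i$ converges in law to $(g\cdot u_i)_i$, whose entries are almost surely nonzero. By dominated convergence, the theorem holds with $h_n$ in place of $F_n$.

Let $e_n(b)=\mathbb E|F_n(v)-h_n(v)|$, where $v$ is uniform among the vectors of bias $b$. Since $e_n\le2$ and $P$ is Lipschitz on the cube, it suffices to prove

$$\int_{-B}^{B}e_n(b)\,db\longrightarrow0\tag{10}$$

for every $B<1$. Lemma 9 gives (10) for $B=1/3$. We show that (10) for $B$ implies (10) for every $B'<\min(1,B/\rho)$. Finitely many such steps reach any $B<1$.

Choose $\delta>0$ with $\rho B'+\delta<B$ and $\delta<(1-\rho)(1-B')$. Sample a critical pair as follows.

- Draw $b$ uniformly from $(-B',B')$, and draw a uniform vector $v$ of bias $b$.
- Draw τ uniformly from $(-\delta,\delta)$, and draw a uniform unit vector $t\perp v$ with $t\cdot v_0=\tau$.
- Put $u=-\rho v+\sqrt{1-\rho^2}\,t$.

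Then $b(u)=-\rho b+\sqrt{1-\rho^2}\,\tau$, so $|b(u)|<B$ and (3) holds. The two biases have a joint density that does not depend on $n$, so this is a critical test.

By (10) for $B$, we may replace $F_n(u)$ by $h_n(u)$ in the tightness condition at a cost of $o(1)$. The theorem for $h_n$ gives $\mathbb E\,h_n(u)h_n(v)\to1-2\theta/\pi$. Together these yield

$$\mathbb E\,\big[h_n(u)\,(F_n(v)-h_n(v))\big]\le o(1).\tag{11}$$

Condition on $F_n$ and $v$. The law of $g_n\cdot t$ is symmetric and almost surely has no atoms. Hence

$$\mathbb E_t\,h_n(u)=-q_n\,h_n(v),\qquad\text{where}\quad q_n=\Pr_t\big[\,|g_n\cdot t|<\kappa(\rho)\,|g_n\cdot v|\,\big].$$

Since $1-h_n(v)F_n(v)=|F_n(v)-h_n(v)|$, inequality (11) becomes

$$\mathbb E\,\big[q_n\,|F_n(v)-h_n(v)|\big]\longrightarrow0.\tag{12}$$

It remains to check that $q_n$ is rarely small. Let $v'=(v_0-bv)/\sqrt{1-b^2}$ and $\tau'=\tau/\sqrt{1-b^2}$. Then $t=\tau'v'+\sqrt{1-\tau'^2}\,t'$, where $t'$ is a uniform unit vector orthogonal to $v$ and $v'$.

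The component of $g_n$ orthogonal to $v$ and $v'$ has squared length $n-O(1)$ in probability. So the conditional law of $g_n\cdot t'$ tends to that of a standard normal variable $N$. Therefore $q_n$ converges in law to

$$q=\Pr_{\tau,N}\Big[\,\big|\tau'\,g\cdot v'+\sqrt{1-\tau'^2}\,N\big|<\kappa(\rho)\,|g\cdot v|\,\Big].$$

This is positive almost surely, because $g\cdot v\ne0$ and $|\tau'|<1$. By (12), for every $s>0$,

$$\limsup_n\,\mathbb E|F_n(v)-h_n(v)|\le2\Pr[q\le s].$$

Letting $s\to0$ proves (10) for $B'$. ∎

## 4 Additional Remarks

Several questions remain open.

(1) Under (U), for each $\beta'>\beta$, Theorem 5 gives an $\epsilon>0$ such that $\alpha-\epsilon$ on exclusive-ors and $\beta'$ on conjunctions cannot be attained together. The proof uses compactness and gives no value for ε. The shape of the trade-off curve between $(0.87414,\,0.87414)$ and $(\alpha,\beta)$ is not determined here.

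(2) For the same reason, the constant γ in Theorem 6 is not explicit. We do not know the slope of $\alpha(\lambda)$ at $\lambda=0$.

(3) Hochbaum and Pathria asked about clauses on more than two variables. When α is kept on exclusive-ors, Theorem 4 identifies an optimal algorithm for every finite set of such clauses, under (U). The only remaining choice in (2) is the probability that $c$ is positive given $|c|$. For genclauses it is best to take $c\ge0$ always. For larger arities we have not determined the best choice.
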